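# Sharp limits on the order of probability matching of Generalized Fiducial Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Generalized Fiducial Distribution (GFD) depends on the equation chosen to generate the data. Pal Majumder and Hannig proposed to improve its frequentist coverage by transforming a sufficient statistic, and reported second order matching for a bivariate normal correlation. We determine how far this idea can go, for their $\ell^1$ Jacobian and for equations and transformations that do not depend on the sample size $n$. We treat smooth one-parameter models whose $k$-dimensional sufficient statistic has density $c_nb(s)e^{-nD(s,\theta)}$, as in their two main examples.

Under a rank condition, the smallest one-sided coverage error among transformations with a regular Jacobian is $(C+o(1))n^{-k/2}$, and we compute $C$. For every $k\ge2$ there are models with $C>0$. The bivariate normal model is one, so the reported second order matching is false and no regular transformation repairs it.

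We then allow the equation itself to change. For $k=2$ an error of $O(n^{-3/2})$ is always attainable, and in the bivariate normal model no regular Jacobian improves this rate. For $k\ge3$, one fixed equation gives error $O(n^{-M})$ for every $M$.

## 1 Introduction

Fisher's fiducial argument [6] turns a pivot into a distribution for the parameter without using a prior. For a one-dimensional monotone pivot its quantiles are exact confidence limits. In higher dimensions the answer depends on the pivot [16], and exactness is usually lost. Generalized Fiducial Inference [10, 11] accepts this non-uniqueness and judges the resulting distributions by their frequentist behaviour. Their asymptotic normality is known in considerable generality [4].

Finer comparisons come from the theory of probability matching priors. Jeffreys' prior gives one-sided coverage error $O(n^{-1})$, and only in special models does a prior do better [18, 5]. Data-dependent priors can remove the $n^{-1}$ term; see Sweeting [15], Fraser and Reid [7], and Ong and Mukerjee [12]. Veronese and Melilli [17] give related expansions for fiducial distributions of Fisher's type. Confidence limits of any prescribed order can be built by corrections that use $n$ explicitly [9].

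The closest work is that of Pal Majumder and Hannig [13]. They start from an equation for a sufficient statistic and look for a transformation, the same for all $n$, that cancels the first two terms of the coverage error. The aim of this article is to find how many terms such a fixed choice can cancel.

We first recall the definition. Let a sufficient statistic $S\in\mathbb R^k$ satisfy the data generating equation (DGE)
$$S=G(U,\theta).$$
The law of $U$ depends on $n$ but not on $\theta$, and $G$ does not depend on $n$. Call
$$v(s,\theta)=\partial_\theta G(U,\theta)\big|_{U=G^{-1}(s,\theta)}$$
the *velocity* of the equation. As $n\to\infty$, $S$ concentrates at a point $m(\theta)$, and we call $m$ the *model curve*.

A *transformation* is a one-to-one $C^1$ map $T$, not depending on $n$, from a neighbourhood of the model curve into $\mathbb R^k$. As in [13], the exponentially unlikely event that $S$ falls outside this neighbourhood is immaterial. The GFD of the equation $T(S)=T(G(U,\theta))$ has density proportional to
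$$f_n(s,\theta)J(s,\theta),\qquad J(s,\theta)=\sum_{i=1}^k|\nabla T_i(s)\cdot v(s,\theta)|,\tag{1.1}$$
where $f_n$ is the density of $S$.

### 1.1 The Two Choices in a Fixed Equation

One can choose $T$, and one can choose $G$. The two choices have very different power.

With $G$ fixed, changing $T$ only recombines the $k$ components of $v$. Under a rank condition this suffices to cancel $k-1$ terms of the coverage error. The next term then contains an invariant that no regular transformation can alter (Theorem 3.2).

Changing $G$ amounts to moving the noise $U$ by a parameter-dependent map that preserves its law for every $n$. In the plane there are few such maps, and order two is the general limit for regular Jacobians. In dimension three or more there are enough to cancel every term (Theorem 3.4).

## 2 What Should the Jacobian Look Like?

Throughout, $f_n(s,\theta)=c_nb(s)e^{-nD(s,\theta)}$. The precise assumptions are in Appendix A. Put
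$$K(t,\theta)=D(m(t),\theta),\qquad I(t)=\partial_\theta^2K(t,t),\qquad \delta=\theta-t.$$
In the examples, $K$ is the Kullback–Leibler divergence and $I$ is the Fisher information of one observation. Define
$$J^*(t,\theta)=-\frac{\partial_\theta K(t,\theta)}{\partial_tK(t,\theta)},\qquad \bar J(t,\theta)=\frac{J(m(t),\theta)}{J(m(t),t)}.\tag{2.1}$$
The function $J^*$ is smooth near $\theta=t$, where it equals $1$.

The function $J^*$ has precedents. It is the strong matching prior of [7], computed with Skovgaard's approximation [14] for data lying on the model curve. We will not use this fact. What we prove is that $\bar J$ must agree with $J^*$ to order $r$ whenever the GFD matches to order $r$.

Call the set of points $(m(t),t)$ the *diagonal*. We use three terms.

- $J$ is *regular at $t$* if, near $(m(t),t)$, it is positive and all its $\theta$-derivatives exist and are jointly continuous.
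- $J$, or $T$, is *regular* if this holds on a dense set of $t$.
- $J$ is *smooth* if it is positive and $C^\infty$ near the whole diagonal.

Regularity is the analogue of the differentiability of the Jacobian assumed in [13]. It is a mild condition. Since $v(m(t),t)=m'(t)$ by (A.1) below, it holds for every transformation none of whose coordinates is constant on an arc of the model curve.

At a point of regularity, define $d_r(t)$ by the Taylor expansion
$$\bar J(t,\theta)-J^*(t,\theta)\sim\sum_{r\ge1}d_r(t)\delta^r .$$
Under the rank condition, Assumption A.3, there are a unique vector $c(t)$ and a unique number $\Omega(t)$, both smooth in $t$, such that
$$J^*(t,\theta)=c(t)\cdot v(m(t),\theta)+\Omega(t)\delta^k+O(\delta^{k+1}).\tag{2.2}$$
The function $\Omega$ is the invariant mentioned in Section 1.1.

### 2.1 Examples

We write $[x^r]F$ for the coefficient of $x^r$ in the Taylor series of $F$ at $0$.

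**(A) Variance components.** Observe $n$ independent centred normal vectors with covariance $\operatorname{diag}(1+\theta\lambda_1,\dots,1+\theta\lambda_k)$, where the $\lambda_j$ are distinct and nonzero. The mean squares satisfy $S_j=(1+\theta\lambda_j)U_j$ with independent $U_j\sim\chi^2_n/n$. Then $v_j=s_j\lambda_j/(1+\theta\lambda_j)$, and
$$J^*(t,\theta)=\sum_j\frac{\lambda_j^2}{(1+\theta\lambda_j)^2}\Big/\sum_j\frac{\lambda_j^2}{(1+t\lambda_j)(1+\theta\lambda_j)}.$$

Multiplication by $\prod_j(1+\theta\lambda_j)$ turns the span of the $v_j$ into the polynomials in $\theta$ of degree less than $k$. With $Q(\theta)=\sum_j\lambda_j^2/(1+\theta\lambda_j)$, it follows that
$$\Omega(0)=[\theta^k]\Big\{\Big(1+\frac{\theta Q'(\theta)}{Q(\theta)}\Big)\prod_j(1+\theta\lambda_j)\Big\}.$$
Hence $(\sum\lambda_j^2)^k\,\Omega(0)$ is a polynomial in $\lambda$, congruent to $-(\sum\lambda_j^3)^k$ modulo $\sum\lambda_j^2$. It is not the zero polynomial, as one sees at the complex point $(1,i,0,\dots,0)$. Since $\Omega$ is rational in $t$, for almost every $\lambda$ it has only finitely many zeros.

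**(B) Correlation of a standard bivariate normal** (Basu [2]). Let $S_1,S_2=\frac1{2n}\sum(X_i\pm Y_i)^2$. This is Example (A) with $\lambda=(1,-1)$ and $\theta=\rho$. Put
$$p=\frac{(1-t^2)(1+t\rho)}{(1+t^2)(1-\rho^2)},\qquad \zeta=\frac{t-\rho}{1+t\rho}.\tag{2.3}$$
Then $J^*=p(1+\zeta^2)$, and $p$ lies in the span of the components of $v$. Therefore
$$\Omega(\rho)=\frac1{(1+\rho^2)^2},\qquad I(\rho)=\frac{1+\rho^2}{(1-\rho^2)^2}.$$

**(C) Scaled normal family** $N(\mu,\mu^q)$, with $\mu>0$, $q>0$ and $q\ne2$. Let $S$ consist of the sample mean and the standard deviation with divisor $n$. Then $S=(\mu+\mu^{q/2}U_1,\ \mu^{q/2}U_2)$, and the components of $v$ span $\{1,1/\mu\}$. Differentiating $K$ gives
$$J^*(t,\mu)=\frac t\mu\Big\{1+\frac{(2-q)\delta}{2t+q(\mu^q-t^q)/\delta}\Big\}.$$
Therefore
$$\Omega(\mu)=\frac{q^2(q-1)(q-2)\mu^q}{2(2\mu^2+q^2\mu^q)^2},\qquad I(\mu)=\frac{2\mu^2+q^2\mu^q}{2\mu^{q+2}}.$$

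## 3 The Highest Order of a Probability Matching Equation

Let $\theta^{1-\alpha}(S)$ be the $(1-\alpha)$-quantile of the GFD, and let $\Phi(z)=1-\alpha$. For a compact interval $V$ of positive length, put
$$R_n(\theta,z)=P_\theta\{\theta\le\theta^{1-\alpha}(S)\}-(1-\alpha),\qquad E_n(V)=\sup_{\theta\in V,\ z\in\mathbb R}|R_n(\theta,z)|.$$
The equation is *matching of order $r$* if $E_n(V)=o(n^{-r/2})$ for every $V$. For smooth $J$, Theorem 3.1(b) shows that this is equivalent to the pointwise definition of [13].

The sharp constants involve the weighted Chebyshev numbers
$$\kappa_r=\min\Big\{\sup_z|P(z)|\phi(z):\ P\text{ a monic polynomial of degree }r-1\Big\}>0,$$
where $\phi$ is the standard normal density. For instance, $\kappa_2=(2\pi e)^{-1/2}$.

### 3.1 Main Results

**Theorem 3.1.** *Suppose Assumptions A.1 and A.2 hold.*

*(a) Suppose $L=\liminf_n n^{r/2}E_n(V)$ is finite. Then, at every interior point $t$ of $V$ at which $J$ is regular,*
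$$d_1(t)=\dots=d_{r-1}(t)=0\qquad\text{and}\qquad \kappa_r|d_r(t)|I(t)^{-r/2}\le L.$$

*(b) If $J$ is smooth, there are smooth functions $e_{r,l}$ such that, for every $M$,*
$$R_n(\theta,z)=\phi(z)\sum_{\substack{r\ge1,\ l\ge0\\ r+2l\le M}}\frac{e_{r,l}(\theta)z^{r-1}}{n^{r/2+l}}+O(n^{-(M+1)/2}),\tag{3.1}$$
*uniformly in $z$ and locally uniformly in $\theta$. If $d_1,\dots,d_{r-1}$ vanish identically, then $e_{r,0}=d_rI^{-r/2}$.*

The next theorem gives the best rate and the best constant that a regular transformation can achieve.

**Theorem 3.2.** *Suppose Assumptions A.1–A.3 hold. For every regular transformation and every $V$,*
$$\liminf_{n\to\infty}n^{k/2}E_n(V)\ \ge\ \kappa_k\max_{\theta\in V}\frac{|\Omega(\theta)|}{I(\theta)^{k/2}}.\tag{3.2}$$
*There is a single $C^\infty$ transformation, with smooth Jacobian, for which the limit exists and equality holds for every $V$. Thus order $k-1$ is always attainable, and order $k$ is attainable by a regular transformation if and only if $\Omega\equiv0$.*

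Inserting the values from Section 2.1 gives the following.

**Corollary 3.3.** *(a) In Example (A), for every $k\ge2$ and almost every $\lambda$, the highest order attainable by a regular transformation is exactly $k-1$.*

*(b) In Example (B), and in Example (C) with $q\ne1$, no regular transformation is second order matching. This includes every coordinatewise transformation.*

*(c) In Examples (B) and (C), every first order matching transformation with smooth Jacobian has $R_n=z\phi(z)\Delta_2/n+O(n^{-3/2})$, where respectively*
$$\Delta_2=-\frac{(1-\rho^2)^2}{(1+\rho^2)^3},\qquad \Delta_2=-\frac{q^2(q-1)(q-2)\mu^{2q+2}}{(2\mu^2+q^2\mu^q)^3}.$$

**Remark.** Part (c) contradicts the second order coefficient in Theorem 3.1 of [13]. That coefficient is zero in Example (B), for instance for $T=(1/S_1,1/S_2)$, and is nonzero in Example (C) with $q=1$. Both conclusions should be reversed. In each example, the correct value minus the value in [13] equals $-I^{-1}\partial_t\partial_\theta\log\bar J$ at $t=\theta$. This term is lost when the limiting Jacobian is treated as a fixed prior. Section 5 shows that the simulations in [13] support the corrected value.

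We now let $G$ vary as well.

**Theorem 3.4.** *Suppose Assumptions A.1 and A.2 hold.*

*(a) If $k\ge3$, there are a DGE for $S$ satisfying Assumption A.2 and a $C^\infty$ transformation, neither depending on $n$, such that $E_n(V)=O(n^{-M})$ for every $M$ and every $V$.*

*(b) If $k=2$, there are such a DGE and transformation with $E_n(V)=O(n^{-3/2})$ for every $V$.*

*(c) In Example (B), every DGE for $(S_1,S_2)$ satisfying Assumption A.2, combined with any regular transformation, has*
$$\liminf_{n\to\infty}n^{3/2}E_n(V)\ \ge\ \kappa_3\max_{\rho\in V}\frac{|\rho|(1-\rho^2)^3}{(1+\rho^2)^{9/2}}>0.$$

The proofs are in Appendix B. The lower bounds use averaging against a smooth prior, as in the shrinkage argument of Bickel and Ghosh [3].

## 4 Recipe For Attaining the Best Order

1. Take coordinates $(t,a)$ near the model curve. Here $t$ is the maximum likelihood estimate, and $a\in\mathbb R^{k-1}$ satisfies $|a|^2=2D(s,t)$.
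2. Form a finite sum $\varphi=t+\sum_{l\ge0}|a|^{2l}\,c_l(t)\cdot a$. Choose $c_0$ so that $d_1=\dots=d_{k-1}=0$. Then choose $c_1,c_2,\dots$ in turn, with $c_l$ fixing the coefficients $e_{r,l}$ for $r<k$. Each step is a linear system.
3. Use the transformation
$$T=\Big(\varphi+a_1,\ \dots,\ \varphi+a_{k-1},\ \varphi-\sum_ia_i\Big).\tag{4.1}$$

The map (4.1) embeds the curve and has nonsingular derivative along it, so it is a diffeomorphism near the curve. On the diagonal $\nabla T_i\cdot v=1$ for every $i$, so $J=k\,\nabla\varphi\cdot v$ nearby. We drop the constant factor $k$. The simplest choice, $\varphi=t$, gives the default prior of Fraser, Reid, Marras and Yi [8].

The recipe does not need to know $n$ because $|a|^2$ has size $1/n$. On average, the term containing $c_l$ does the work of a correction of size $n^{-l}$.

For Example (B), an equation of order two can be written down. Let $\Psi_\tau$ be the flow of the Lotka–Volterra system
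$$\dot U_1=U_1(U_2-1),\qquad \dot U_2=U_2(1-U_1).$$
It preserves $\sum_j(U_j-\log U_j)$ and the measure $dU_1dU_2/(U_1U_2)$. It therefore preserves the law of two independent $\chi^2_n/n$ variables for every $n$. Take
$$(S_1,S_2)=\big((1+\rho)\tilde U_1,\ (1-\rho)\tilde U_2\big),\qquad \tilde U=\Psi_{\arctan\rho}(U),$$
and $T=(1/S_1,1/S_2)$. The Jacobian is
$$J=\frac1{S_1}\left|\frac1{1+\rho}+\frac{S_2/(1-\rho)-1}{1+\rho^2}\right|+\frac1{S_2}\left|\frac1{1-\rho}+\frac{S_1/(1+\rho)-1}{1+\rho^2}\right|.\tag{4.2}$$
The proof of Theorem 3.4(c) shows that (4.2) has coverage error $O(n^{-3/2})$, the best rate in that class.

The full $2\times2$ matrix of second moments is also sufficient in this model, and has $k=3$. For that statistic, Theorem 3.4(a) gives one fixed equation that matches to every order.

## 5 Small Sample Comparison

Table 2 of [13] reports the simulated coverage of equal-tailed intervals in Example (B), with $T=(1/S_1,1/S_2)$ and the original equation. By Corollary 3.3(c), the coverage should differ from its nominal value by about $2z\phi(z)\Delta_2/n$. The comparison for $n=10$ is below. The simulation standard errors are about $0.004$.

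| $\rho$ | 0.05 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| 90%, simulated in [13] | .864 | .872 | .883 | .891 | .904 |
| 90%, Corollary 3.3 | .866 | .875 | .890 | .898 | .900 |
| 95%, simulated in [13] | .927 | .929 | .937 | .944 | .958 |
| 95%, Corollary 3.3 | .927 | .933 | .943 | .949 | .950 |

The corrected $n^{-1}$ term accounts for the undercoverage observed at small $\rho$.

## 6 Conclusion and Open Questions

In the models considered here, the accuracy of a fixed fiducial equation is governed by the dimension of the statistic. Under the rank condition, regular transformations reach order $k-1$ and in general no more. A change of equation reaches order two when $k=2$, and every order when $k\ge3$.

The lower bounds do not cover transformations that depend on $n$ or Jacobians that are not regular. Two further questions remain.

1. **Other norms.** Theorem 3.1 holds for the Euclidean Jacobian of [11] as well, but the highest order changes. Remark B.4 shows that it is exactly three for transformations in Example (B). We do not know it for general $k$.
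2. **Beyond all orders.** The proof of Theorem 3.4(a) uses Borel's lemma and gives no bound for a particular $n$. We do not know whether a fixed equation can always have exponentially small error when $k\ge3$.

## Appendix A Assumptions

The parameter space $\Theta$ is an open interval. The statistic $S$ takes values in an open set $\mathcal S\subset\mathbb R^k$, with $k\ge2$.

**Assumption A.1.** For all large $n$, $S$ has density $c_nb(s)e^{-nD(s,\theta)}$, where $b>0$ and $D\ge0$ are $C^\infty$. Moreover:

(a) There is a $C^\infty$ curve $m$ with $m'\ne0$ such that $D(m(\theta),\theta)=0$, and the Hessian $\nabla_s^2D(m(\theta),\theta)$ is positive definite.

(b) If $D(s_j,\theta_j)\to0$ and $t\in\Theta$, then $\theta_j\to t$ if and only if $s_j\to m(t)$.

**Assumption A.2.** The map $G$ is $C^\infty$ and does not depend on $n$. Each $G(\cdot,\theta)$ is a diffeomorphism from a fixed open set onto $\mathcal S$. Each $m(t)$ has a neighbourhood $N$ such that, for some $n_0$,
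$$\sup_{s\in N}\int_\Theta|v(s,\theta)|e^{-n_0D(s,\theta)}d\theta<\infty.$$

**Assumption A.3.** For each $t$, the vectors $\partial_\theta^jv(m(t),\theta)|_{\theta=t}$, $0\le j<k$, are linearly independent.

### A.1 Remarks

Since the law of $U$ is free of $\theta$, we have $\partial_\theta f_n+\operatorname{div}(f_nv)=0$. This holds for all large $n$, which gives the first two identities in
$$\partial_\theta D+v\cdot\nabla D=0,\qquad \operatorname{div}(bv)=0,\qquad v(m(t),t)=m'(t).\tag{A.1}$$
For the third, differentiate the first in $s$ at $(m(t),t)$ and compare with the derivative of $\nabla D(m(t),t)=0$.

In the examples, with $U=G^{-1}(s,\theta)$, the densities have the required form:

| Model | $b(s)$ | $2D$ |
|---|---|---|
| (A), (B) | $\prod s_j^{-1}$ | $\sum(U_j-1-\log U_j)$ |
| (C) | $s_2^{-2}$ | $U_1^2+U_2^2-1-2\log U_2$ |
| Second moment matrix in (B), $S=\Sigma_\rho^{1/2}U\Sigma_\rho^{1/2}$ | $(\det s)^{-3/2}$ | $\operatorname{tr}U-2-\log\det U$ |

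In each case $D\to0$ forces $U$ to its unique, nondegenerate minimum, and Assumption A.1 follows. At a finite endpoint of $\Theta$, $e^{-D}$ decays faster than any power while $v$ grows at most polynomially. At an infinite endpoint, $e^{-D}$ decays like a power and $v$ is bounded. This gives Assumption A.2.

Assumption A.3 is a Vandermonde determinant in (A). In (C) it follows from $v=(1-q/2,\,0)+qs/(2\mu)$ and $q\ne2$.

## Appendix B Proofs

We first set up coordinates, then normalize the fiducial density, and then prove the theorems in order.

**Coordinates.** By Assumption A.1 and the implicit function theorem, for $s$ near the model curve $D(s,\cdot)$ has a unique minimizer $t=t(s)$, smooth in $s$. The function $D(s,t(s))$ vanishes on the curve, and the kernel of its Hessian there is spanned by $m'$.

Complete $t$ to coordinates $(t,a^0)$ near the curve, with $a^0=0$ on the curve. Taylor's formula gives $D(s,t)=\frac12(a^0)^\top Ba^0$ with $B$ smooth and positive definite. Put $a=B^{1/2}a^0$.

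Near the diagonal, the signed root $u=\operatorname{sgn}(\theta-t)\{2D(s,\theta)-|a|^2\}^{1/2}$ is smooth, and
$$D=\tfrac12(u^2+|a|^2).$$
On the diagonal, $\partial_\theta u=-\partial_tu=I^{1/2}$. At $a=0$, $J^*=-\partial_\theta u/\partial_tu$.

Write the measure $b(s)\,ds$ as $b(t,a)\,dt\,da$ and, for fixed $\theta$, as $\beta\,du\,da$. Thus $\beta=b(t,a)/|\partial_tu|$. Let $v^t$ and $v^a$ be the components of $v$ in the coordinates $(t,a)$. On the diagonal, $v^t=1$ and $v^a=0$.

**Tails.** Integrating $f_n$ near $m(\theta)$ shows that $c_n=O(n^{k/2})$. Let $N$ be a neighbourhood of $m(t_0)$. By Assumption A.1(b), $D$ is bounded away from zero for $s\notin N$ and $\theta$ near $t_0$. Comparing $f_n$ with a fixed $f_{n_0}$ shows that $P_\theta(S\notin N)$ is exponentially small, uniformly for such $\theta$.

Laplace's method now gives $c_n(2\pi/n)^{k/2}\,b(\theta,0)I(\theta)^{-1/2}\to1$ for every $\theta$. We may therefore normalize $b$ so that $b(t,0)=I(t)^{1/2}$. Then $c_n(2\pi/n)^{k/2}$ has an asymptotic expansion in powers of $1/n$ with leading term $1$.

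Next, let $J$ be regular at $t_0$ and fix a small interval around $t_0$. For some $\eta>0$ and all $s$ close enough to $m(t_0)$, we have $D(s,\theta)\ge2\eta$ outside the interval, while $D(s,t)\le\eta$. Since $J\le C|v|$, Assumption A.2 shows that the fiducial mass outside the interval is exponentially small. We discard both kinds of tail from now on.

For fixed $s$, let $\vartheta(s,\cdot)$ be the inverse of $u(s,\cdot)$, and put
$$A_s(u)=J(s,\vartheta(s,u))\,\partial_u\vartheta(s,u),\qquad h=1/n.$$
The fiducial density of $u$ is proportional to $e^{-nu^2/2}A_s(u)$. The next lemma continues the adjustment of the signed root in [1] to all orders.

**Lemma B.1.** *Let $J$ be regular at $t_0$, and fix $M$. There are polynomials $g_s(x,h)$ and $C_s(h)$, with $C_s(0)=0$, such that the substitution $u=x+hg_s(x,h)$ gives*
$$e^{-nu^2/2}A_s(u)\,du=A_s(0)e^{C_s(h)}e^{-nx^2/2}\{1+O((|x|+h)^{M+1})\}\,dx.\tag{B.1}$$
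*This holds uniformly for $s$ near $m(t_0)$ and $x$ in a fixed interval around $0$. The coefficients of $g_s$ and $C_s$ are polynomials in the derivatives of $\log A_s$ at $0$, and*
$$xg_s(x,0)=\log\{A_s(x)/A_s(0)\}+O(x^{M+1}).\tag{B.2}$$

*Proof.* Without its error term, (B.1) is the equation
$$-xg-\tfrac12hg^2+\log\frac{A_s(x+hg)}{A_s(0)}+\log(1+h\,\partial_xg)=C(h).$$
Solve it in formal power series $g=\sum_l h^lg_l(x)$ and $C=\sum_l h^lC_l$. The coefficient of $h^l$ reads $-xg_l+F_l(x)=C_l$, where $F_l$ depends only on $A_s$ and $g_0,\dots,g_{l-1}$. Take $C_l=F_l(0)$ and $g_l=(F_l-F_l(0))/x$.

Now truncate both series at total degree $M$. The difference of the two sides then vanishes to order $M+1$ at $(x,h)=(0,0)$, and Taylor's theorem gives (B.1). Setting $h=0$ gives (B.2). ∎

By (B.1), the fiducial distribution function at $\theta$ is $\Phi(\sqrt n\,x)+O(n^{-(M+1)/2})$, and it is strictly increasing on the interval considered. So the events $\{\theta\le\theta^{1-\alpha}\}$ and $\{\sqrt n\,x\le z\}$ can differ only when
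$$|\Phi(\sqrt n\,x)-\Phi(z)|=O(n^{-(M+1)/2}).$$
In both uses below, the density of $\sqrt n\,x$ is bounded by a multiple of $\phi$. The exceptional event therefore has probability $O(n^{-(M+1)/2})$, uniformly in $z$.

We also use, for $j\ge1$,
$$\int y^j\{1_{y\le z}-\Phi(z)\}\phi(y)\,dy=-\phi(z)\{z^{j-1}+(j-1)z^{j-3}+\cdots\},\tag{B.3}$$
where only nonnegative powers occur. For $j=0$ the integral is zero.

### Proof of Theorem 3.1

*(a)* Let $t_0$ be an interior point of $V$ at which $J$ is regular, and take $M=r$. Draw $\theta$ from a smooth probability density $\psi$ supported in a small interval $V_0\subset V$ around $t_0$. By (B.1), the joint density of $(t,a,x)$ is
$$c_nb(t,a)A_s(0)e^{C_s(h)}\frac{\psi(\theta)}{J(s,\theta)}\,e^{-n(x^2+|a|^2)/2}\{1+O((|x|+h)^{r+1})\},$$
where $\theta=\vartheta(s,x+hg_s)$.

Expand the amplitude in $(x,h)$ only. Its coefficients are continuous in $s$, and the remainder is uniform. Integrate in $x$ by (B.3), and then in $(t,a)$. Uniformly in $z$,
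$$\int\psi(\theta)R_n(\theta,z)\,d\theta=\phi(z)\sum_{j=1}^rn^{-j/2}L_{j,n}z^{j-1}+O(n^{-(r+1)/2}).\tag{B.4}$$
Only the monomial $x^j$ contributes to the limit of $L_{j,n}$, and the Gaussian factor concentrates at $a=0$. There $b(t,0)A_s(0)=J(m(t),t)$. Hence, with $\vartheta=\vartheta(m(t),x)$,
$$L_{j,n}\to L_j=-\int[x^j]\frac{\psi(\vartheta)}{\bar J(t,\vartheta)}\,dt.$$

Since $\partial_t\vartheta=1/J^*(t,\vartheta)$, we have $\int\psi(\vartheta)/J^*(t,\vartheta)\,dt=1$ for all small $x$. Therefore
$$L_j=\int[x^j]\Big\{\psi(\vartheta)\Big(\frac1{J^*(t,\vartheta)}-\frac1{\bar J(t,\vartheta)}\Big)\Big\}\,dt.$$
Also $\vartheta-t=xI(t)^{-1/2}+O(x^2)$. So if $d_1,\dots,d_{j-1}$ vanish on $V_0$, then
$$L_j=\int\psi\,d_j\,I^{-j/2}\,dt.\tag{B.5}$$

Multiply (B.4) by $n^{r/2}$, and pass to a subsequence along which $n^{r/2}E_n(V)\to L$. The polynomials $\sum_jn^{(r-j)/2}L_{j,n}z^{j-1}$ then have $\phi$-weighted supremum norm at most $L+o(1)$. Their coefficients are therefore bounded, so $L_j=0$ for $j<r$. By the definition of $\kappa_r$, also $\kappa_r|L_r|\le L$.

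This holds for every $\psi$. Induction with (B.5) gives $d_1=\dots=d_{r-1}=0$ on $V_0$. Letting $\psi$ concentrate at $t_0$ gives the bound on $d_r(t_0)$.

*(b)* Now fix $\theta$. Since $g_s$ is smooth in $s$, the relation $u=x+hg_s(x,h)$ makes $(x,a)$ a coordinate system near $m(\theta)$ for small $h$. In these coordinates the density of $S$ is
$$c_nW(x,a,\theta,h)\,e^{-n(x^2+|a|^2)/2},\qquad W=\beta\,e^{-xg_s-hg_s^2/2}\,\frac{\partial u}{\partial x},$$
and $W$ is smooth in all its arguments.

Expand $W$ in $(x,a,h)$ and integrate against $1_{\sqrt nx\le z}-\Phi(z)$. A monomial $x^ja^\gamma h^i$ contributes only if $|\gamma|$ is even. By (B.3), its contribution consists of terms $\phi(z)z^{r-1}n^{-r/2-l}$ with $r\le j$, $j-r$ even, and
$$l\ \ge\ \tfrac12(j-r)+\tfrac12|\gamma|+i.\tag{B.6}$$
The inequality is strict only for terms coming from the expansion of $c_n$. This proves (3.1). The coefficients do not depend on $M$, by uniqueness of asymptotic expansions.

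By (B.2),
$$W(x,a,\theta,0)=\beta A_s(0)/A_s(x)+O(x^{M+1}).\tag{B.7}$$
At $a=0$ we have
$$\beta=\frac{I(t)^{1/2}}{|\partial_tu|},\qquad A_s(0)=\frac{J(m(t),t)}{I(t)^{1/2}},\qquad A_s(x)=\frac{J(m(t),\theta)}{\partial_\theta u}.$$
The main term of (B.7) is then $J^*/\bar J$, and so
$$e_{r,0}(\theta)=-[x^r]\frac{J^*(t,\theta)}{\bar J(t,\theta)}.\tag{B.8}$$
Here $\theta$ is fixed and $t$ is determined by $u(m(t),\theta)=x$. Since $\delta=xI(\theta)^{-1/2}+O(x^2)$, the last assertion follows. ∎

Both constructions rest on the following consequence of this proof.

**Lemma B.2.** *Let $J$ and $\tilde J=J(1+P)$ be smooth Jacobians. Suppose $P=P_0(t,\theta,a)+O(|a|^{2l+1})$, where $l\ge1$ and $P_0$ is a homogeneous polynomial of degree $2l$ in $a$. Put $\bar P(t,\theta)=E\,P_0(t,\theta,Z)$ with $Z$ standard normal in $\mathbb R^{k-1}$. Then $\tilde e_{r,j}=e_{r,j}$ for $j<l$ and, with the convention of (B.8),*
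$$\tilde e_{r,l}(\theta)-e_{r,l}(\theta)=[x^r]\Big\{\frac{J^*(t,\theta)}{\bar J(t,\theta)}\big(\bar P(t,\theta)-\bar P(t,t)\big)\Big\}.$$

*Proof.* Take $M\ge r+2l$. The coefficients of $g_s$ change by $O(|a|^{2l})$, so $\tilde W-W=O(|a|^{2l})$. By (B.6), no $e_{r,j}$ with $j<l$ changes, and $e_{r,l}$ changes only through the monomials $x^ra^\gamma$ with $|\gamma|=2l$.

By (B.7), at $h=0$ and up to degree $M$ in $x$,
$$\frac{\tilde W}W=\frac{1+P(s,t)}{1+P(s,\theta)}=1+P_0(t,t,a)-P_0(t,\theta,a)+O(|a|^{2l+1}).$$
Integrating in $a$ and applying (B.3) gives the formula. ∎

### Proof of Theorem 3.2

*Lower bound.* Let $J$ be regular at $t$. Each function $\theta\mapsto\nabla T_i(m(t))\cdot v(m(t),\theta)$ either vanishes to infinite order at $t$ or has constant sign just to the right of $t$. The Taylor series of $\bar J(t,\cdot)$ can be computed from the right. So there is a vector $c$ such that
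$$\bar J(t,\theta)=c\cdot v(m(t),\theta)+O(|\delta|^N)\quad\text{for every }N.\tag{B.9}$$
This step does not use Assumption A.3.

Suppose the left side of (3.2) is finite. Theorem 3.1(a) gives $d_1=\dots=d_{k-1}=0$ at the interior points of $V$ where $J$ is regular. At such a point, the vector in (B.9) must be the one in (2.2), so $d_k=-\Omega$. These points are dense in $V$ and $\Omega$ is continuous. The bound in Theorem 3.1(a) now gives (3.2).

*Attainment.* On the diagonal $(v^t,v^a)=(1,0)$. Assumption A.3 therefore says that the vectors $\partial_\theta^jv^a$, $1\le j<k$, form a basis of $\mathbb R^{k-1}$ there. Consequently, for every smooth $F(t,\theta)$ with $F(t,t)=0$, there is a smooth $c(t)\in\mathbb R^{k-1}$ with
$$c(t)\cdot v^a(m(t),\theta)=F(t,\theta)+O(\delta^k).\tag{B.10}$$

Use the transformation (4.1), and begin with $\varphi=t+c_0(t)\cdot a$. Then $\bar J=v^t+c_0\cdot v^a$. Apply (B.10) with $F=J^*-v^t$. By Theorem 3.1(b),
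$$e_{r,0}=0\quad(r<k),\qquad e_{k,0}=-\Omega I^{-k/2}.$$

For $l\ge1$, add $|a|^{2l}c_l(t)\cdot a$ to $\varphi$. This changes $J$ by
$$\nabla_a(|a|^{2l}c_l\cdot a)\cdot v^a(m(t),\theta)+O(|a|^{2l+1}).$$
By Gaussian integration by parts, the gradient has mean $\gamma_lc_l$ at $a=Z$, where $\gamma_l=E|Z|^{2l+2}/(k-1)>0$. Lemma B.2 shows that the $e_{r,j}$ with $j<l$ are unchanged, and that $e_{r,l}$ changes by
$$[x^r]\big\{\gamma_lJ^*\bar J^{-2}\,c_l(t)\cdot v^a(m(t),\theta)\big\}.$$
To obtain any smooth increments $\varepsilon_1(\theta),\dots,\varepsilon_{k-1}(\theta)$, apply (B.10) with
$$F=\frac{\bar J^2}{\gamma_lJ^*}\sum_{r=1}^{k-1}\varepsilon_r(\theta)\,u(m(t),\theta)^r.$$
In finitely many steps we can thus prescribe all $e_{r,l}$ with $l\ge1$ and $r+2l\le k$.

Let $P^*$ be a polynomial attaining $\kappa_k$. After averaging $P^*(z)$ with $(-1)^{k-1}P^*(-z)$, we may assume that it contains only the powers $z^{k-1-2l}$. Prescribe $e_{r,l}=0$ for $r+2l<k$, and choose the $e_{k-2l,l}$ so that
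$$R_n(\theta,z)=-n^{-k/2}\,\Omega(\theta)I(\theta)^{-k/2}P^*(z)\phi(z)+O(n^{-(k+1)/2}).$$
This gives equality in (3.2) for every $V$. ∎

Altering a pivot while preserving its distribution is a classical source of fiducial non-uniqueness; compare [16]. We need a version that works for all $n$ at once.

**Lemma B.3.** *Let $w(s,\theta)$ be a smooth vector field, defined near the diagonal, with $w\cdot\nabla D=0$ and $\operatorname{div}(bw)=0$. Then there is a DGE satisfying Assumption A.2 whose velocity is $v+w$ near the diagonal.*

*Proof.* Multiplying $w$ by a function of $(D,\theta)$ preserves both identities. We can thus cut it off to the set $D\le\eta(\theta)$, with $\eta$ smooth and positive, without changing it near the diagonal. Choose $\eta$ so small that, for each $\theta$, this set is a compact ball in the chart $(u,a)$, lies in the domain of $w$, and satisfies
$$|t-\theta|\le\tfrac12\min\{1,\operatorname{dist}(\theta,\partial\Theta)\}.$$

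Pull $w(\cdot,\theta)$ back by $G(\cdot,\theta)$, and let $\Psi_\theta$ be the flow of the resulting field, with $\theta$ as time. The support is compact locally uniformly in $\theta$, so the flow exists on all of $\Theta$. Since $\operatorname{div}(f_nw)=0$, it preserves the law of $U$ for every $n$. Hence $G(\Psi_\theta(U),\theta)$ is a DGE with velocity $v+w$.

For $s$ near a given point of the curve, $w(s,\theta)$ vanishes outside a compact subset of $\Theta$. So the integrability condition persists. ∎

### Proof of Theorem 3.4

*(a)* We use Borel's lemma: any sequence of smooth functions is the sequence of Taylor coefficients, in one further variable, of a smooth function.

Take (4.1) with $\varphi=t+a_1$. For fixed $\theta$, work in the coordinates $(u,a)$. Given a smooth function $H(u,a_2,\theta)$, define
$$w_H=\beta^{-1}\big\{a_1H_{a_2}\,\partial_u+(a_2H_u-uH_{a_2})\,\partial_{a_1}-a_1H_u\,\partial_{a_2}\big\},$$
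where subscripts on $H$ denote partial derivatives. The field in braces is the cross product of $(u,a_1,a_2)$ with $\nabla H$. It is divergence free and tangent to spheres, so Lemma B.3 applies. The new Jacobian is $\nabla\varphi\cdot(v+w_H)$ near the diagonal, and it equals $1$ on the diagonal.

At $u=0$ we have $t=\theta$, so $\partial_{a_1}\varphi=1$ there. A summand $a_2^{2l+1}H^{(l)}(u,\theta)$ in $H$ therefore changes $J$ by
$$-(2l+1)\,a_2^{2l}\,u\,H^{(l)}(u,\theta)\,\sigma(u,\theta)+O(|a|^{2l+1}),$$
where $\sigma=(\beta^{-1}\partial_{a_1}\varphi)|_{a=0}$ and $\sigma(0,\theta)=1$.

The difference $\bar J-J^*$ vanishes at $u=0$, so it is smoothly divisible by $u\sigma$. Choose $H^{(0)}$ to make $\bar J=J^*$ near the diagonal. By (B.8), all $e_{r,0}$ then vanish.

Suppose $H^{(0)},\dots,H^{(l-1)}$ have been chosen so that $e_{r,j}=0$ for all $r$ and all $j<l$. By Lemma B.2, the next summand preserves this and changes $e_{r,l}$ by
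$$-(2l+1)!!\,[x^r]\big\{xH^{(l)}(x,\theta)\,\sigma(x,\theta)/J^*\big\}.$$
The factor $\sigma/J^*$ equals $1$ at $x=0$. So we can choose the Taylor coefficients of $H^{(l)}$ in turn to cancel $e_{1,l},e_{2,l},\dots$. Borel's lemma provides a smooth $H^{(l)}$ with these coefficients.

Finally, take a smooth $H$ whose Taylor series in $a_2$ is $\sum_la_2^{2l+1}H^{(l)}$. Its Jacobian differs from that of the $l$th partial sum by $O(|a|^{2l+2})$. By Lemma B.2, every $e_{r,l}$ vanishes, and (3.1) gives the result.

*(b)* Take (4.1) with $\varphi=t$, so that $\bar J=v^t$. On the curve, the first identity in (A.1) reads
$$\partial_\theta K+v^t\,\partial_tK+v^a\,\partial_aD=0.$$
Here $\partial_aD=u\,\partial_au=O(\delta^2)$, because $u=0$ whenever $\theta=t$. Also $\partial_tK=-I\delta+O(\delta^2)$. Hence $J^*-v^t=v^a\,O(\delta)$ for any DGE satisfying Assumption A.2.

The field $w=\omega(\theta)\beta^{-1}(u\,\partial_a-a\,\partial_u)$ satisfies the hypotheses of Lemma B.3. On the curve it changes $v^a$ by $\omega I^{1/2}\delta+O(\delta^2)$. Choose $\omega$ so that the new $v^a$ is $O(\delta^2)$. Then $d_1=d_2=0$, and Theorem 3.1(b) applies.

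*(c)* Use the coordinates $y_j=\log s_j$, in which $b$ is constant. Write $(x_1,x_2)^\perp=(-x_2,x_1)$, and put
$$\xi=2\nabla D=\Big(\frac{s_1}{1+\rho}-1,\ \frac{s_2}{1-\rho}-1\Big).$$
The original equation has velocity $m'(\rho)=(1/(1+\rho),\,-1/(1-\rho))$. By (A.1), any other has velocity $m'(\rho)+w$, with $w\cdot\xi=0$ and $\operatorname{div}w=0$.

The components of $\xi$ are coordinates near $m(\rho)$. So the first condition gives $w=\omega\,\xi^\perp$ with $\omega(y,\rho)$ smooth. Since $\xi^\perp$ is divergence free, the second gives $\xi^\perp\cdot\nabla\omega=0$. The linear terms of this identity force $\nabla\omega=0$ at $\xi=0$. Thus
$$\omega(m(t),\rho)=\omega_0(\rho)+O(\delta^2)\tag{B.11}$$
for a smooth function $\omega_0$.

On the curve, $\xi=(t-\rho)m'(\rho)$. In the notation of (2.3),
$$m'(\rho)=p\,\{m'(t)+\zeta\,m'(t)^\perp\}.$$
At a point of regularity, the vector in (B.9) satisfies $c\cdot m'(t)=1$. So $c=\{m'(t)+\nu\,m'(t)^\perp\}/|m'(t)|^2$ for some number $\nu$. Substituting, and using $J^*=p(1+\zeta^2)$, gives the identity of Taylor series
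$$\bar J-J^*=p\,\zeta\,(\nu-\zeta)\,\{1+\omega\,(1+t\rho)\}.\tag{B.12}$$

Suppose $\liminf n^{3/2}E_n(V)$ is finite. By Theorem 3.1(a), (B.12) is $O(\delta^3)$ for all $t$ in an open dense subset of $V$. The factor $\zeta(\nu-\zeta)$ vanishes to order at most two, so the last factor must vanish at $\rho=t$. Hence $\omega_0(t)=-1/(1+t^2)$ on that open set.

By (B.11), the last factor is then $t\delta/(1+t^2)+O(\delta^2)$. For $t\ne0$ this forces $\nu=0$ and
$$d_3(t)=-\frac t{(1+t^2)^3}.$$
Theorem 3.1(a) gives the stated bound.

The Jacobian (4.2) is smooth and has $\omega=-1/(1+\rho^2)$ and $\nu=0$. By (B.12) it has $d_1=d_2=0$, so its coverage error is $O(n^{-3/2})$. ∎

**Remark B.4 (Euclidean Jacobian).** Apart from regularity or smoothness, the proofs of Theorem 3.1 and Lemma B.2 used (1.1) only through $J\le C|v|$. They therefore apply to $J=\{\sum_i(\nabla T_i\cdot v)^2\}^{1/2}$.

Take Example (B) with its original equation. Every transformation is now regular, since $(T\circ m)'\ne0$ on a dense set. There
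$$\bar J^2=p^2(1+\nu_1\zeta+\nu_2\zeta^2),\qquad (J^*)^2=p^2(1+2\zeta^2+\zeta^4),$$
for some $\nu_1(t),\nu_2(t)$. So $d_1=d_2=0$ forces $\nu_1=0$ and $\nu_2=2$. Then $d_3=0$ and $d_4=-\frac12(1+t^2)^{-4}$, and order four is impossible.

Order three is attained by $T=(t+c(t)a^3,\ \ell(t)a)$. On the curve $v^t=p$, and $v^a$ is a nonzero multiple of $p\zeta$, so $\ell$ can be chosen to give $\nu_2=2$. Lemma B.2, with $\bar P=3c\,v^tv^a/\bar J^2$, then lets us choose $c$ to cancel $e_{1,1}$.
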